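# Global Optimization of Deep Sigmoid Networks without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to maximize an unknown function of $d$ variables from noisy evaluations when it is a deep sigmoid or tanh network with Gaussian weights. The regret bound of GO-UCB for parametric models is polynomial in $d$ only if the population loss grows at an inverse polynomial rate away from the true weights. We prove that it does, for every fixed depth and every width between $d^{1+\Omega(1)}$ and $d^{O(1)}$. On a set of nearly full prior probability, the distance between two weight vectors, modulo symmetries, is at most $\mathrm{poly}(d)$ times the $L^2$ distance between their functions. This holds even if the functions are compared only on a ball of inverse polynomial radius. As a consequence, a two-phase algorithm has regret $\tilde O(d\sqrt T)+\mathrm{poly}(d)$ at every horizon $T$, with a leading term that does not depend on width or depth.

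## 1 Introduction

A learner wants to solve $\max_{x\in\mathcal X}f(x)$ for an unknown non-convex $f$ on $\mathcal X\subset\mathbb R^d$. In round $t$ it chooses $x_t$ and sees $y_t=f(x_t)+\xi_t$, where the $\xi_t$ are independent, centered and 1-sub-Gaussian. Its regret is
$$R_T=\sum_{t=1}^T\Big(\max_{\mathcal X}f-f(x_t)\Big).$$

Liu and Wang (2023) proposed to escape the curse of dimensionality by replacing Gaussian processes with a parametric family $f_w$, such as a sigmoid network. Their algorithm GO-UCB has regret $\tilde O(d_w^2\sqrt T/\mu)$. Here $d_w$ counts the parameters, and $\mu$ comes from an assumed growth condition on the loss
$$\mathcal L(w)=\mathbb E_{x\sim\mathcal U}\big(f_w(x)-f_{w^*}(x)\big)^2$$
under the exploration distribution $\mathcal U$. They close by warning that $\mu$ may be small.

The whole curse of dimensionality can hide in this assumption. Take one logistic neuron $f_s(x)=\phi(s\cdot x-d)$ on $[-1,1]^d$, with $s\in\{\pm1\}^d$ unknown. Its maximum is $1/2$, but the average of $f_s(x)^2$ over $s$ is at most $(e^{-2}\cosh2)^d\le0.51^d$ at every $x$. So exponentially many queries are needed to tell it from zero. The question that remains is whether *typical* deep networks can be optimized at polynomial cost. We show that they can.

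**Contributions.**

1. We prove that deep sigmoid and tanh networks with Gaussian weights satisfy the growth condition with $\mu=1/\mathrm{poly}(d)$, on a parameter set of nearly full prior probability. This is a polynomially stable form of Fefferman's reconstruction theorem.
2. The distribution $\mathcal U$ may be uniform on any convex region of inverse polynomial inradius. Measurements in that region then determine the network on the whole domain.
3. We obtain regret $O\big(\sqrt{d(d+\log T)T}\big)+\mathrm{poly}(d)$. Width, depth and $\mu$ enter only the term that does not depend on $T$.

**Technical novelties.**

1. A unit step along the input gradient of one neuron changes that neuron by a constant and all others very little. A derivative of high but bounded order in this direction therefore isolates the neuron.
2. A mixed derivative, along one neuron's gradient from each of two networks, isolates both neurons at once. This matches the networks without tensor decomposition.
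3. For the last hidden layer, the matching error can be reduced below every power of the width. The layers can then be removed one at a time.

## 2 Related Work

Networks are widely used as surrogates in Bayesian optimization (Snoek et al., 2015), and random finite networks serve as benchmark objectives (Li et al., 2023). Most regret analyses pass through a kernel. Those of Zhou et al. (2020) and Kassraie and Krause (2022) need a width that grows with $T$, and the latter has a regret exponent that tends to one as $d$ grows.

At fixed width, Dong et al. (2021) prove exponential worst-case lower bounds. Square-root regret is known for polynomial rewards (Huang et al., 2021), ridge functions (Rajaraman et al., 2023), and one hidden layer of separated ReLU units (Xu et al., 2024). The closest result for deep smooth models is that of Liu and Wang (2023), which is conditional on $\mu$. We keep their two-phase design. Our second phase is the elimination method of Lattimore et al. (2020).

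The idea that a random ground truth has no hidden spikes appears in Dong and Ma (2023). They prove uniform recovery of Gaussian fields with rapidly decaying spectrum.

Exact identifiability of tanh networks is due to Sussmann (1992) for one hidden layer and to Fefferman (1994) for generic deep networks. We borrow Fefferman's use of complex poles. Grohs and Trödler (2026) prove full-rank and stable-sampling results for tanh networks. For one hidden layer, tensor methods give quantitative recovery (Zhong et al., 2017). Fiedler et al. (2023) recover the input gradients of deep neurons, which they call entangled weights, from Hessians, and we use the same vectors. Results for ReLU networks (Rolnick and Kording, 2020; Grigsby et al., 2023) read the weights from kinks, which smooth networks lack. We know of no earlier global stability bound polynomial in $d$ for Gaussian sigmoid networks with two or more hidden layers.

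## 3 Preliminaries

### 3.1 Notations

Fix integers $L\ge1$ and $A\ge2$. Constants $C,c>0$ depend only on $L$ and $A$, and $d$ exceeds such a constant. We write $|\cdot|$ for the Euclidean norm. The $L^2$ norms under $\mathcal U$ and under the uniform distribution on a ball $B$ are $\|\cdot\|_{\mathcal U}$ and $\|\cdot\|_B$. Products of vectors without a dot are entrywise.

Let $\phi$ be $\tanh$ or the logistic function. A network with $L$ hidden layers of width $n$ computes
$$h^0=x,\qquad z^\ell=W_\ell h^{\ell-1}+b_\ell,\qquad h^\ell=\phi(z^\ell),\qquad f_w=z^{L+1}\in\mathbb R,$$
where $w$ lists all weights and biases. For a neuron $j$ in any layer, $z_j$ and $h_j$ are its input and output.

Permuting a hidden layer preserves $f_w$. Since $\phi(-t)+\phi(t)$ is constant, so does *reflecting* a neuron: negate its bias and its incoming and outgoing weights, and adjust the next biases. These operations generate a finite linear group $\Gamma$. Put
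$$\operatorname{dist}(w,\tilde w)=\min_{\gamma\in\Gamma}|w-\gamma\tilde w|.$$

On $\{|w|\le n^2,\ |x|\le2\sqrt d\}$, the chain rule bounds the joint derivatives in $(w,x)$:
$$\|\nabla^rz_j\|+\|\nabla^rh_j\|\le C_r\,n^{Cr}\qquad(r\ge1).\tag{1}$$
Below, $\nabla$ acts on $x$ unless it is applied to $\mathcal L$.

### 3.2 Assumptions

**Assumption 3.1 (Gaussian network).** We have $d^{1+1/A}\le n\le d^A$ and $f=f_{w^*}$, where $w^*$ has independent entries. They are $N(0,1/d)$ in $W_1$, $N(0,1/n)$ in the other matrices, and $N(0,1)$ in the biases.

**Assumption 3.2 (Domain).** The set $\mathcal X\subset\{|x|\le\sqrt d\}$ is compact. The distribution $\mathcal U$ is uniform on a convex body $\mathcal K\subset\mathcal X$ that contains a ball of radius $d^{-A}$.

For example, $\mathcal K=\mathcal X=[-1,1]^d$ is allowed. Both assumptions hold throughout.

## 4 Main Results

### 4.1 Growth of the Loss

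**Theorem 4.1 (Polynomial stability).** There is a $\Gamma$-invariant set $\mathcal W\subset\{|w|\le n^2\}$ of prior probability at least $1-d^{-A}$ such that, for all $w,\tilde w\in\mathcal W$,
$$\operatorname{dist}(w,\tilde w)+\sup_{|x|\le\sqrt d}|f_w(x)-f_{\tilde w}(x)|\le d^{C}\,\|f_w-f_{\tilde w}\|_{\mathcal U}.$$

**Corollary 4.2.** There is a set $\mathcal W^\circ$, whose $\Gamma$-orbit has prior probability at least $1-2d^{-A}$, such that for all $w^*,w\in\mathcal W^\circ$,
$$\mathcal L(w)\ge d^{-C}|w-w^*|^2,\qquad\nabla^2\mathcal L(w^*)\succeq d^{-C}I.$$

These are the growth and strong convexity conditions in Assumption 3.3 of Liu and Wang, with polynomial constants.

### 4.2 Algorithm

The algorithm stops after $T$ queries. It uses a large constant $C_2$ and a large universal constant $C_3$.

**Phase I (uniform exploration).**

1. Query $T_0=\lceil n^{C_2}T^{1/3}\rceil$ independent points from $\mathcal U$.
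2. Let $\hat f$ be the least squares fit within a smallest subset of $\{f_w:w\in\mathcal W\}$ that is a $1/T$-net in the supremum norm on $\mathcal X$.

**Phase II (elimination).** Set $\mathcal A_0=\{x\in\mathcal X:\hat f(x)\ge\max_{\mathcal X}\hat f-1/2\}$. For $k=0,1,\dots$, put $\epsilon_k=2^{-k}$ and $N_k=C_3d(d+\log T)/\epsilon_k^2$, and do the following.

1. Compute a G-optimal design $\pi$ for $\{(1,x):x\in\mathcal A_k\}$ (Lemma A.3). Query each support point $\lceil N_k\pi(x)\rceil$ times.
2. Fit an affine function to the residuals $y_t-\hat f(x_t)$ of these queries by least squares. Add it to $\hat f$ to get $\hat f_k$.
3. Set $\mathcal A_{k+1}=\{x\in\mathcal A_k:\hat f_k(x)\ge\max_{\mathcal A_k}\hat f_k-\epsilon_k/4\}$.

### 4.3 Regret Upper Bound

**Theorem 4.3 (Cumulative regret).** With probability at least $1-2d^{-A}$ over $w^*$, for every $T\ge2$,
$$\mathbb E[R_T\mid w^*]\le C_4\sqrt{d(d+\log T)\,T}+d^{C},$$
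where $C_4$ is universal.

**Remark 4.4.** The leading term is that of a linear bandit in the *input* dimension, although the network has up to about $Ln^2$ parameters. The width is fixed while $T$ is arbitrary, so this is not a kernel limit.

**Remark 4.5 (Scope).** The exponent $C$ is not explicit. Theorem 4.1 compares two members of $\mathcal W$, which is why Phase I fits within that set. As for GO-UCB, the guarantee concerns queries and not running time.

## 5 Proof Overview

This section states the intermediate results. Appendix B proves them and the main theorems.

### 5.1 Regular Points

Fix $x$ with $|x|\le\sqrt d$, and put $g_j=\nabla z_j(x)$ and $\delta=d^{-1/(2A)}$. Then $d^{-1/2}\le\delta$ and $\sqrt{d/n}\le\delta$. We need four definitions.

*Norms.* For $y\in\mathbb R^k$, let $\|y\|_*=\sqrt{d/k}\,|y|$ and
$$\nu(y)=\max\big\{\|y\|_*,\ \|y\|_\infty,\ (\|y^2\|_*/\delta)^{1/2}\big\}.$$
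By Cauchy–Schwarz,
$$\|y_1\cdots y_p\|_*\le\delta\,\nu(y_1)\cdots\nu(y_p)\qquad(p\ge2).\tag{2}$$

*Opening a neuron.* To open a hidden neuron $j$, replace its output by an extra input $s$, with base value $h_j(x)$ and coordinate vector $e_s$. We may also open no neuron. For a list $\mathbf v$ of directions in $\mathbb R^{d+1}$, let $Z^\ell[\mathbf v]$ and $H^\ell[\mathbf v]$ be the mixed derivatives of $z^\ell$ and $h^\ell$ in the opened network at the base point.

*Readouts.* Let $\theta=2^{-k}\in[n^{-A-4},1]$ and $1\le\ell\le L$. Take a row of $W_{\ell+1}$ and set to zero its entries of absolute value above $\theta$, obtaining $a$. We call $\psi=a\cdot h^\ell$ a readout of layer $\ell$ at scale $\theta$.

*Gradient scales.* With $G\sim N(0,1)$, put $q_1=1+|x|^2/d$, $\chi_1=1$, and
$$q_{\ell+1}=1+\mathbb E\phi(\sqrt{q_\ell}G)^2,\qquad\chi_{\ell+1}^2=\chi_\ell^2\,\mathbb E\phi'(\sqrt{q_\ell}G)^2.$$
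Since $q_\ell\in[1,2]$, we have $c\le\chi_{\ell+1}/\chi_\ell\le1-c$.

Call $x$ **$K$-regular** for $w$ if the following hold, whichever neuron is opened.

- **(R1)** $|\gamma w|\le n^2$ for all $\gamma\in\Gamma$. The absolute values of the entries of $W_2,\dots,W_{L+1}$ are at most 1 and are at distance at least $n^{-A-4}$ from $\{0,1,\frac12,\frac14,\dots\}$.
- **(R2)** For hidden neurons $i\ne j$, with $j$ in layer $\ell$,
$$|z_j(x)|\le(\log n)^{2/3},\qquad\big||g_j|-\chi_\ell\big|\le1/\log n,\qquad|g_i\cdot g_j|\le d^{-1/2}\log n.$$
- **(R3)** Let $y=H^\ell[\mathbf v]$ for a nonempty list of at most $K$ unit directions. Then $\nu(W_{\ell+1}y)$ for $0\le\ell<L$, and $|a\cdot y|/(\theta\sqrt n)$ for each readout of layer $\ell$, are at most $\|y\|_*\log n+n^{-K}$.
- **(R4)** For $y=H^\ell[e_s]$, we have $\|W_{\ell+1}y\|_\infty\le n^{-1/2}\log n$, and $|a\cdot y|\le\theta\log n$ for each readout of layer $\ell$.

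These conditions are $\Gamma$-invariant.

**Lemma 5.1.** For fixed $K$, each $x$ with $|x|\le\sqrt d$ is $K$-regular with prior probability $1-O(n^{-A-1})$, uniformly in $x$.

Let $\rho=n^{-C_1}$ for a sufficiently large constant $C_1$, and let $B=B(x,\rho)$. The core of the paper is deterministic.

**Proposition 5.2 (Local rigidity).** There is $K=K(L,A)$ such that, if $d\ge K$ and $x$ is $K$-regular for both $w$ and $\tilde w$, then
$$\operatorname{dist}(w,\tilde w)\le n^K\|f_w-f_{\tilde w}\|_B.$$

### 5.2 Isolating One Neuron

We prove the proposition by contradiction. Lemmas 5.3–5.5 therefore concern a sequence of $K$-regular instances with $K,d\to\infty$. Write $X\lesssim Y$ for $X\le n^{o(1)}Y$. For each fixed order of differentiation, all bounds are uniform over neurons, directions and points.

Let $\delta\le\kappa\le1$. A direction $v\in\mathbb R^d$ with $|v|\lesssim1$ is *$\kappa$-flat* if $|g_i\cdot v|\lesssim\kappa$ for all hidden $i$. It is *$\kappa$-flat off $j$* if this holds for all hidden $i\ne j$. By (R2), $g_j$ is $\delta$-flat off $j$. Put $m_0=8(A^2+1)$, so that $\sqrt n\,\delta^{m_0/8}\le\delta$.

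**Lemma 5.3 (Isolation).** Let $\psi=a\cdot h^\ell$ be a readout at scale $\theta$. Let $\mathbf v$ be a list of $r\ge2$ directions in $\mathbb R^d$ of norm $\lesssim1$. At $x$, the following hold.

(a) If all directions are $\kappa$-flat, then $|\nabla^r\psi[\mathbf v]|\lesssim\theta\sqrt n\,\kappa^{r/2}$.

(b) If all are $\kappa$-flat off the same neuron of layer $\ell$, then $|\nabla^rz_k[\mathbf v]|\lesssim\kappa^{r/2}$ for every neuron $k$ in layers $1,\dots,\ell$.

(c) If at least $m_0$ are $\delta^{1/4}$-flat off a hidden neuron $j$, then $\nabla^r\psi[\mathbf v]$ differs by $\lesssim\theta\delta$ from the same derivative at $y=0$ of
$$(\beta+u\cdot y)\,\phi\big(z_j(x)+g_j\cdot y\big).$$
Here $\beta$ and $u$ do not depend on $\mathbf v$, and $|\beta|,|u|\lesssim\theta$. If $j$ is in layer $\ell$, then $\beta=a_j$ and $u=0$.

### 5.3 Matching Two Networks

Let $x$ be regular for both $w$ and $\tilde w$, and mark the quantities of $\tilde w$ with tildes. Given $D>0$, a quantity is *$D$-negligible* if, for every fixed $M$, it is eventually at most $n^{-M}D$ in absolute value. For functions we require this uniformly on $B$.

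Neurons $j$ of $w$ and $i$ of $\tilde w$ are *matched* if they lie in the same layer and, after possibly reflecting $i$,
$$|z_j(x)-\tilde z_i(x)|+|g_j-\tilde g_i|\le n^{-c_0}.\tag{3}$$
The constant $c_0>0$ is chosen in the proof of the next lemma. By (R2), a neuron has at most one match.

**Lemma 5.4 (Coarse matching).** Let $\psi=a\cdot h^\ell$ and $\tilde\psi=\tilde a\cdot\tilde h^\ell$ be readouts at scale $\theta$ whose difference is 1-negligible up to an additive constant. Then every $j$ with $|a_j|\ge\theta n^{-c_0}$ has a match.

**Lemma 5.5 (Refinement).** Let $\psi,\tilde\psi$ be readouts of layer $\ell$ whose difference is $D$-negligible up to an additive constant, where $|w-\tilde w|+|a-\tilde a|\le n^3D$. If a neuron $j$ of layer $\ell$ satisfies (3) with $i=j$, then $a_j-\tilde a_j$ and $\tilde a_j(z_j-\tilde z_j)$ are $D$-negligible.

We pass through the layers twice, from the top down. The first pass uses $D=1$ and matches all neurons. The second uses $D=|w-\tilde w|$ and gives the linear estimate.

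### 5.4 Regret Analysis

**Lemma 5.6.** Let $S_\epsilon=\{x\in\mathcal X:f(x)\ge\max_{\mathcal X}f-\epsilon\}$. With prior probability at least $1-d^{-A}$,
$$\operatorname{diam}S_{\epsilon_k}\le n^{A+2}\epsilon_k^{3/8}\qquad\text{for all }k\ge0.$$

After Phase I, Theorem 4.1 makes the Hessian of $f-\hat f$ small everywhere. The residual is then nearly affine on each $S_{\epsilon_k}$, so Phase II has only $d+1$ unknowns.

## 6 Conclusion

A Gaussian sigmoid network of fixed depth is determined with polynomial stability by its values on a small region. After a polynomial initial cost, it can be optimized at the rate of a linear bandit. It remains open to find the dependence of the exponent on depth, to treat widths $n=O(d)$, and to perform Phase I in polynomial time.

## A Auxiliary Technical Lemmas

For a function $F(t)$, write $[F]_{m,m'}=\max_{m\le r\le m'}|F^{(r)}(0)|$. For a polynomial $p$, let $\|p\|$ be its largest absolute coefficient.

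**Lemma A.1.** For each $m\ge1$ there are $m'$ and $C_m$ such that the following hold for all large $Q$ and all real $z,\tilde z$ with $\phi'(z),\phi'(\tilde z)\ge1/Q$.

(i) For $\alpha\in\mathbb R$ and a real polynomial $p$ of degree below $m$,
$$|\alpha|+\|p\|\le Q^{C_m}\big[\alpha\phi(z+t)+p(t)\phi'(z+t)\big]_{m,m'}.$$

(ii) Let $\beta_0,\beta_1,\lambda$ be real with $|\beta_0|,|\beta_1|,|\lambda|,1/|\lambda|\le Q$. If
$$\big[\phi(z+t)-(\beta_0+\beta_1t)\phi(\tilde z+\lambda t)\big]_{m,m'}<Q^{-C_m},$$
then $|\lambda-\varepsilon|+|\phi(\varepsilon\tilde z)-\phi(z)|<1/Q$ for some $\varepsilon\in\{\pm1\}$.

*Proof.* The function $\phi$ is meromorphic, with simple poles at the odd multiples of a fixed imaginary number.

Suppose the function in (i) is a polynomial. Then $p$ vanishes at the infinitely many double poles of $\phi'(z+t)$. Hence $p=0$, and then $\alpha=0$.

Suppose the function in (ii) is a polynomial. Then $\beta_0+\beta_1t$ is not identically zero, so it has no nonreal zero. The two copies of $\phi$ thus have the same poles. This forces $\lambda=\pm1$ and $\tilde z=\lambda z$.

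Now use $\phi(z)$ and $\phi(\tilde z)$ as variables in place of $z$ and $\tilde z$. Since $\phi'$ is a polynomial in $\phi$, every derivative at $t=0$ is a polynomial in the parameters. By Hilbert's basis theorem, those of orders $m,\dots,m'$ generate the ideal of all those of order at least $m$, for some $m'$.

Let $E_Q$ be the set of admissible parameters with $|\alpha|+\|p\|=1$ in case (i), or of those violating the conclusion in case (ii). The $E_Q$ form a semialgebraic family of compact sets. By the above, the minimum of $[\,\cdot\,]_{m,m'}$ on $E_Q$ is positive. It is a semialgebraic function of $Q$, so it is eventually at least a fixed negative power of $Q$. ∎

**Lemma A.2.** Suppose $\|\nabla^re\|\le C_rn^{C(r+1)}D$ on $B$ for all $r\ge1$, where $C\le C_1-2$. If $\|e\|_B$ is $D$-negligible, then so are $e$ and each of its derivatives.

*Proof.* Let $p$ be a polynomial of degree at most $M$. The uniform distribution on the unit ball is the projection of that on the unit sphere of $\mathbb R^{d+2}$. On this sphere, polynomials of degree at most $M$ form a rotation-invariant space of dimension at most $(d+3)^M$. Its reproducing kernel equals that dimension on the diagonal. Hence $\sup_B|p|\le n^M\|p\|_B$.

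Kellogg's inequality states that $\sup_B|\nabla p|\le M^2\rho^{-1}\sup_B|p|$. Apply both bounds to the Taylor polynomial of $e$ at $x$. For $r\le M$ this gives
$$\sup_B\|\nabla^re\|\le C_M\rho^{-r}n^M\big(\|e\|_B+n^{C(M+2)}\rho^{M+1}D\big).$$
The first contribution is negligible. The second is at most $C_Mn^{C_1r+C-M}D$, and $M$ is arbitrary. ∎

**Lemma A.3 (Standard facts).**

(i) *(Least squares, from Bernstein's inequality.)* Let $f$ and all members of a finite class $\mathcal G$ be bounded by $F\ge1$. With probability at least $1-\eta$, the least squares fit $\hat f\in\mathcal G$ to $T_0$ samples from $\mathcal U$ satisfies
$$\|\hat f-f\|_{\mathcal U}^2=O\Big(\min_{g\in\mathcal G}\|g-f\|_{\mathcal U}^2+F^2\log(2|\mathcal G|/\eta)/T_0\Big).$$

(ii) *(Kiefer–Wolfowitz.)* Every nonempty compact subset of $\mathbb R^k$ carries a distribution $\pi$ on at most $(k+1)^2$ points such that $v^\top(\mathbb E_{u\sim\pi}uu^\top)^{-1}v\le k$ for all $v$ in the set. The inverse is taken on the span of the set.

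## B Missing Proofs

### B.1 Regular Points

*Proof of Lemma 5.1.* The separation in (R1) excludes a set of length $O(n^{-A-4}\log n)$ for each of at most $Ln^2$ entries, whose densities are at most $\sqrt n$. So it fails with probability $O(n^{-A-1})$. Every other event below fails with probability $n^{-\omega(1)}$, which permits all the union bounds.

Standard Gaussian estimates give the rest of (R1), and
$$\|W_1\|\le3\sqrt{n/d},\qquad\|W_\ell\|\le3\ \ (\ell\ge2),\qquad|b_\ell|\le2\sqrt n.\tag{4}$$
We reveal the layers in order.

*(R2).* Given the earlier layers, the $z_j(x)$ of a layer are i.i.d. centered Gaussians of variance at most 2. The $g_j$ are i.i.d. centered Gaussian vectors, and their covariance has norm at most $C/d$ by (4). Its trace is 1 in the first layer. In later layers it is $n^{-1}\sum_i\phi'(z_i)^2|g_i|^2$, summed over the preceding layer.

Gaussian concentration, and Hoeffding's inequality for the averages of $\phi(z_i)^2$ and $\phi'(z_i)^2$, now give $|g_j|=\chi_\ell+O(d^{-1/2}\log n)$ by induction. If $j$ is revealed after $i$, then $g_i\cdot g_j$ is conditionally Gaussian with variance at most $C/d$. This proves (R2).

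*(R3).* The vectors $y=H^\ell[\mathbf v]$ do not depend on $W_{\ell+1}$. They are multilinear in $\mathbf v$ with norm $n^{O(1)}$, so they have an $n^{-K-3}$-net of size $e^{O(d\log n)}$.

For fixed $y$, the entries of $W_{\ell+1}y$ are independent $N(0,\|y\|_*^2/d)$. Use a chi-square tail bound, with a union bound over the net and over sets of entries. It shows that any $k$ entries have sum of squares at most $O(\log n)(1+k/d)\|y\|_*^2$.

The cases $k=1$ and $k=n$ control the first two terms of $\nu$. The $k$-th largest square is at most $O(\log n)(1/k+1/d)\|y\|_*^2$, and
$$\frac dn\sum_{k\le n}\Big(\frac1k+\frac1d\Big)^2\le\frac{4d}n+\frac2d\le6\delta^2.$$
This controls the third term. Hence $\nu(W_{\ell+1}y)=O(\sqrt{\log n})\|y\|_*$ on the net.

A readout vector has independent symmetric entries bounded by $\theta$. So Hoeffding's inequality gives $|a\cdot y|=O(\theta\sqrt{d\log n})|y|$ on the net. Approximation by net points proves (R3).

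*(R4).* There are only $O(n)$ vectors $H^\ell[e_s]$, each of Euclidean norm at most $3^L$. Apply the Gaussian and Hoeffding tail bounds to each. ∎

### B.2 Isolating One Neuron

*Proof of Lemma 5.3.* Open the exceptional neuron $j$, or no neuron in part (a). Outside coordinate $j$, the chain rule gives
$$H^\ell[\mathbf v]=\sum_\pi\phi^{(|\pi|)}(z^\ell)\prod_{P\in\pi}Z^\ell[P],\tag{5}$$
where $\pi$ ranges over partitions of the list. For lists of two or more directions, coordinate $j$ of $H^\ell[\mathbf v]$ vanishes, and so does $Z^1[\mathbf v]$.

Say that a list *has size $X$* if $\nu(Z^\ell[\mathbf v])\lesssim X$ and $\|H^\ell[\mathbf v]\|_*\lesssim X$ in every hidden layer. Condition (R3) carries such a bound from $H^\ell$ to $Z^{\ell+1}$, since its additive error is below every fixed power of $n$. The one-block term of (5) inherits the bound on $Z^\ell$. By induction on $\ell$, it suffices to bound the terms with several blocks.

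*Step 1. A single direction has size 1, and $e_s$ has size $\delta$.* There are no such terms, and the opened coordinate contributes $\lesssim\sqrt{d/n}\le\delta$.

*Step 2. A list of two or more directions has size $\delta$.* Apply (2).

*Step 3. A list of $r\ge2$ directions, of which $q$ are $\kappa$-flat off $j$, has size $\kappa^{q/2}$.* For $i\ne j$,
$$g_i\cdot v=Z_i[v]+Z_i[e_s]\,\phi'(z_j)\,g_j\cdot v.$$
So (R4) gives $|Z_i[v]|\lesssim\kappa$ when $v$ is flat.

If some block is not a singleton, bound it in $\|\cdot\|_*$ and bound the others entrywise. A block with $q'$ flat directions then contributes $\lesssim\kappa^{q'/2}$. If all blocks are singletons, bound one in $\|\cdot\|_*$, choosing a non-flat one if possible. This gives $\kappa^{\min(q,r-1)}\le\kappa^{q/2}$.

*Step 4. For nonempty $\mathbf v$, the list $(e_s,\mathbf v)$ has size $n^{-1/2}$. It has size $n^{-1/2}\delta$ if $\mathbf v=(e_s)$ or $\mathbf v$ has at least two directions.* If the first $e_s$ forms its own block, bound that block entrywise by (R4). Then bound the remaining product by Steps 1–2 and (2). Otherwise its block has $\nu\lesssim n^{-1/2}$ by induction, and (2) supplies a factor $\delta$.

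Step 3 and (R3) prove (a). Step 3 also proves (b), since opening a neuron of layer $\ell$ does not change $z^1,\dots,z^\ell$.

For (c), write $\psi(x)=\Psi(x,h_j(x))$, where $\Psi$ is the opened readout. Put $\beta=\Psi[e_s]$ and $u\cdot v=\Psi[e_s,v]$. Then $|\beta|,|u|\lesssim\theta$ by (R4), Step 4 and (R3). Steps 1–2 also give, for any $k$ directions,
$$\nabla^kh_j[v_1,\dots,v_k]=\phi^{(k)}(z_j)\prod_i(g_j\cdot v_i)+O(n^{o(1)}\delta).\tag{6}$$

Expand $\nabla^r\psi[\mathbf v]$ by the chain rule. Each term is a derivative of $\Psi$ times derivatives of $h_j$, and the latter are $\lesssim1$. The term with no $e_s$ is $\lesssim\theta\sqrt n\,\delta^{m_0/8}\le\theta\delta$ by Step 3. By Step 4, all other terms are $\lesssim\theta\delta$, except those with coefficient $\beta$ or $u\cdot v_i$. Substituting (6) in these gives (c). ∎

### B.3 Matching Two Networks

By (R2), $\phi'(z_j(x))\gtrsim1$. So Lemma A.1(i) applies with $Q=n^{o(1)}$. Taking $p=0$, we get that for every $m$,
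$$|\phi^{(r)}(z_j(x))|\gtrsim1\quad\text{for some }r\in[m,m'].\tag{7}$$

*Proof of Lemma 5.4.* Choose the constant $c_0>0$ so small that $n^{c_0}\le\delta^{-1/5}$ and $n^{2c_0C_{m_0}}\le\delta^{-1/2}$. Then $|a_j|\ge\theta\delta^{1/4}$. By (1) and Lemma A.2, the derivatives of $\psi$ and $\tilde\psi$ of each positive order differ negligibly.

*Step 1: a correlated neuron.* By Lemma 5.3(c) and (7), there are arbitrarily large bounded orders $r$ with
$$|\nabla^r\psi[g_j,\dots,g_j]|\gtrsim|a_j|.$$
Let $\kappa=\delta^{1/(4m_0)}$. If $|\tilde g_i\cdot g_j|\le\kappa$ for all $i$, then Lemma 5.3(a) bounds the same derivative of $\tilde\psi$ by $\lesssim\theta\sqrt n\,\kappa^{r/2}$. For large $r$ this is a contradiction. So $|\tilde g_i\cdot g_j|>\kappa$ for some hidden $i$.

*Step 2: the gradients are nearly parallel.* Let $e$ be any unit vector orthogonal to $\tilde g_i$. Differentiate $m_0$ times along $\tilde g_i$, twice along $e$, and at least $m_0$ times along $g_j$. Choose the total order to satisfy (7).

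Lemma 5.3(c) applies to both networks. For $\tilde\psi$, the model function is affine along $e$, so its derivative is zero. For $\psi$, the model derivative has absolute value $\gtrsim|a_j|\kappa^{m_0}(g_j\cdot e)^2$. Therefore
$$(g_j\cdot e)^2\lesssim\frac{\theta\delta}{|a_j|\kappa^{m_0}}\le\delta^{1/2}.$$
Put $v=g_j/|g_j|^2$ and $\lambda=\tilde g_i\cdot v$. It follows that $c\le|\lambda|\le C$ and $|\tilde g_i-\lambda g_j|\lesssim\delta^{1/4}$. In particular, $v$ is $\delta^{1/4}$-flat off $i$ in $\tilde w$.

*Step 3: scale, offset and layer.* Apply Lemma 5.3(c) along $v$ in both networks and divide by $a_j$. For some $|\beta_0|,|\beta_1|\lesssim n^{c_0}$,
$$\big[\phi(z_j(x)+t)-(\beta_0+\beta_1t)\phi(\tilde z_i(x)+\lambda t)\big]_{m_0,m_0'}\lesssim\delta^{3/4}.$$
Lemma A.1(ii) applies with $Q=n^{2c_0}$. Since $\phi'\gtrsim1$ on the range allowed by (R2), it gives
$$|\lambda-\varepsilon|+|\varepsilon\tilde z_i(x)-z_j(x)|\lesssim n^{-2c_0}.$$
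This proves (3), after reflecting $i$ if $\varepsilon=-1$. The numbers $\chi_\ell$ are separated by a constant, so (3) and (R2) put $i$ and $j$ in the same layer. ∎

*Proof of Lemma 5.5.* Put $\kappa=n^{-c_0}$, $v=g_j/|g_j|^2$ and $z=z_j(x)$. The direction $v$ is $\kappa$-flat off $j$ in both networks. For $y\in B$, let $u(t)=z_j(y+tv)$ and $\tilde u(t)=\tilde z_j(y+tv)$. Write
$$(\psi-\tilde\psi)(y+tv)=a_j\phi(u)-\tilde a_j\phi(\tilde u)+G(t).$$
Fix $m$, and take $m'$ from Lemma A.1.

*Step 1: the other terms vary slowly.* For a neuron $k$ in layers $1,\dots,\ell$, consider the derivatives of orders $0,\dots,m'$ of $t\mapsto z_k(y+t\kappa^{-1/2}v)$ at zero. Call this vector its jet. At $y=x$, the jets of all $k\ne j$ are $\lesssim1$ in both networks, by (R2), flatness and Lemma 5.3(b).

On a box of jets of size $\lesssim1$, composition with $\phi$ has Lipschitz constant $\lesssim1$. Each affine layer costs a factor $n^{O(1)}$, with an exponent independent of $m$. Induction over the layers now gives two bounds, with $C$ independent of $m$:

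- Moving from $x$ to $y$ changes each jet by at most $n^C\rho\le\kappa$. So the jets of $k\ne j$ stay $\lesssim1$.
- Corresponding jets of the two networks at $y$ differ by at most $n^C|w-\tilde w|$.

Both bounds also hold for $j$, since $z_j$ is affine in the outputs of the preceding layer. Undoing the rescaling,
$$[u-\tilde u]_{m,m'}+[G]_{m,m'}\lesssim n^C\kappa^{m/2}D.\tag{8}$$
By (3) and Lemma 5.3(b), the derivatives of $u$ and $\tilde u$ at zero, of orders $0,\dots,m'$, also differ from those of $z+t$ by $\lesssim\kappa$.

*Step 2: absorption.* Put $\alpha=a_j-\tilde a_j$ and $U=\tilde a_j(u-\tilde u)$. Then
$$a_j\phi(u)-\tilde a_j\phi(\tilde u)=\alpha\phi(u)+U\int_0^1\phi'\big(\tilde u+\tau(u-\tilde u)\big)\,d\tau.$$
Let $p$ be the Taylor polynomial of $U$ of degree $m-1$. Replace $U$ by $p$, using (8). Then replace $u$ and $\tilde u$ by $z+t$ inside $\phi$ and $\phi'$. The derivatives of $\psi-\tilde\psi$ are $D$-negligible by (1) and Lemma A.2, so
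$$\big[\alpha\phi(z+t)+p(t)\phi'(z+t)\big]_{m,m'}\lesssim n^C\kappa^{m/2}D+\kappa\big(|\alpha|+\|p\|\big).$$
By Lemma A.1(i), the left side is $\gtrsim|\alpha|+\|p\|$. The last term can thus be absorbed, leaving
$$|\alpha|+\|p\|\lesssim n^C\kappa^{m/2}D.$$
Since $p(0)=\tilde a_j(z_j-\tilde z_j)(y)$ and $m$ is arbitrary, the lemma follows. ∎

*Proof of Proposition 5.2.* If no $K$ works, there is a sequence of $K$-regular instances with $d\ge K\to\infty$ and
$$\|f_w-f_{\tilde w}\|_B<n^{-K}\operatorname{dist}(w,\tilde w).\tag{9}$$

*First pass.* Take $D=1$. Since the distance is at most $2n^2$, Lemma A.2 makes $z^{L+1}-\tilde z^{L+1}$ negligible. Suppose $z^{\ell+1}-\tilde z^{\ell+1}$ is negligible. Take the first row of each of $W_{\ell+1}$ and $\tilde W_{\ell+1}$. Their readouts at scale 1 agree up to a constant and a negligible function.

Assume this agreement at a scale $\theta$. Let $\theta'$ be the power of two in $[\theta n^{-c_0},2\theta n^{-c_0})$. By Lemma 5.4, each neuron with $\theta'<|a_j|\le\theta$ has a match. Permute and reflect layer $\ell$ of $\tilde w$ so that (3) holds with $i=j$ for these neurons. This leaves the later layers unchanged as functions.

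By Lemma 5.5, $a_j-\tilde a_j$ is negligible. The separation in (R1) then gives $\theta'<|\tilde a_j|\le\theta$ and $|\tilde a_j|\ge n^{-A-4}$. So $z_j-\tilde z_j$ is negligible too.

The same argument applies with the networks exchanged. Hence the neurons with coefficients in this range correspond bijectively. Subtracting their terms gives agreement of the readouts at scale $\theta'$.

After boundedly many rounds, $\theta'<n^{-A-4}$ and the layer is exhausted. Thus $z^\ell-\tilde z^\ell$ is negligible. Descending through the layers, we reach a labeling of $\tilde w$ in which every hidden neuron satisfies (3) with $i=j$.

*Second pass.* In this labeling take $D=|w-\tilde w|$, which is positive by (9). By (9), (1) and Lemma A.2, $z^{L+1}-\tilde z^{L+1}$ is $D$-negligible.

Suppose $z^{\ell+1}-\tilde z^{\ell+1}$ is $D$-negligible. Apply Lemma 5.5 to every row, at scale 1, and to every neuron of layer $\ell$. It shows that $W_{\ell+1}-\tilde W_{\ell+1}$ and $z^\ell-\tilde z^\ell$ are $D$-negligible. Hence so is $b_{\ell+1}-\tilde b_{\ell+1}$.

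Finally, the affine function $z^1-\tilde z^1$ is $D$-negligible on $B$, and so are its coefficients. Thus $D=|w-\tilde w|$ is $D$-negligible, a contradiction. ∎

### B.4 Growth of the Loss

*Proof of Theorem 4.1.* Fix $K$ from Proposition 5.2. Let $Y$ be uniform on $\{x:B(x,\rho)\subset\mathcal K\}$. This set contains a copy of $\mathcal K$ scaled by $1-\rho d^A$, so it has at least half the volume of $\mathcal K$. Define
$$\mathcal W=\{w:\Pr(Y\text{ is }K\text{-regular for }w)\ge3/4\}.$$
By Lemma 5.1, Fubini's theorem and Markov's inequality, its prior probability is at least $1-d^{-A}$.

Let $w,\tilde w\in\mathcal W$ and $e=f_w-f_{\tilde w}$. Then $\mathbb E\|e\|_{B(Y,\rho)}^2\le2\|e\|_{\mathcal U}^2$. So $\|e\|_{B(Y,\rho)}^2\le8\|e\|_{\mathcal U}^2$ with probability at least $3/4$. Some point satisfies this inequality and is regular for both networks. Proposition 5.2 at that point bounds the distance, and (1) then bounds the supremum. ∎

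*Proof of Corollary 4.2.* With probability at least $1-d^{-A}$, the numbers $|z_j(0)|$ in each hidden layer are $n^{-A-3}$-separated from each other and from zero. For each $w\in\mathcal W$ with this property, reflect and permute so that the $z_j(0)$ are positive and increasing in each layer. Let $\mathcal W^\circ$ be the resulting set.

If two members have distance below a sufficiently small power of $n$, then (1) forces the minimizing symmetry to be the identity. Otherwise $|w-w^*|\le2n^2\le n^C\operatorname{dist}(w,w^*)$. In both cases Theorem 4.1 gives the first inequality.

At a Lebesgue density point $w^*$ of $\mathcal W^\circ$, every direction is a limit of directions to points of $\mathcal W^\circ$. Taylor expansion then gives the second inequality. Remove the null set of other points. ∎

### B.5 Regret Analysis

*Proof of Lemma 5.6.* We first show that, with probability $1-n^{-\omega(1)}$,
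$$|h^L(x)-h^L(y)|\ge|x-y|\qquad\text{whenever }|x|,|y|\le\sqrt d.\tag{10}$$
Put $s^\ell=(h^\ell(x)-h^\ell(y))/|x-y|$. It is the integral of the derivative of $h^\ell$ along the segment, in the unit direction $u$ of $x-y$. This integral is $n^C$-Lipschitz in $(x,y,u)$. So the vectors $s^\ell$ have an $n^{-2}$-net of size $e^{O(d\log n)}$.

For a fixed $s$, at least half the entries of $W_{\ell+1}s$ have absolute value at least $\|s\|_*/(2\sqrt d)$, with probability $1-e^{-cn}$. Since $d\log n=o(n)$, this holds on the whole net.

By (4), at least three quarters of the neurons of layer $\ell+1$ have $|z_j(x)|,|z_j(y)|\le C$. For these neurons, $\phi$ has secant slope at least $c$. Hence $\|s^{\ell+1}\|_*\ge c\|s^\ell\|_*-o(1)$. As $\|s^0\|_*=1$, we get $|s^L|\ge c\sqrt{n/d}\ge1$, which is (10).

Condition on hidden layers satisfying (10). Let $a$ be the output weight vector, let $\bar a$ be an independent copy, and put $M(a)=\max_{\mathcal X}a\cdot h^L$. For $t>0$,
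$$M(a+t\bar a)\ge M(a)-\epsilon+t\max_{x\in S_\epsilon}\bar a\cdot h^L(x).$$
Given $a$, the last maximum has mean at least $\operatorname{diam}S_\epsilon/\sqrt{2\pi n}$, by (10) applied to two farthest points. Also $\mathbb EM(a+t\bar a)=\sqrt{1+t^2}\,\mathbb EM(a)$ and $\mathbb EM(a)\le\sqrt n$. Taking $t=\sqrt\epsilon$ gives
$$\mathbb E\operatorname{diam}S_\epsilon\le4n\sqrt\epsilon.$$
By Markov's inequality, the claim fails at $\epsilon_k$ with probability at most $4n^{-A-1}\epsilon_k^{1/8}$. Sum over $k$. ∎

*Proof of Theorem 4.3.* Fix $w^*\in\mathcal W$ satisfying Lemma 5.6, and a maximizer $x^*$. All networks in $\mathcal W$ are bounded by $n^3$. So Phase I costs at most $n^CT^{1/3}\le\sqrt T+n^{3C}$, and we may assume $T_0<T$.

The logarithm of the size of the net is at most $n^C\log T$. By Lemma A.3(i) and Theorem 4.1, with probability at least $1-1/T$ the fitted weights $\hat w$ satisfy
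$$\operatorname{dist}(w^*,\hat w)\le n^C\sqrt{\log T/T_0}.$$
Here $C$ does not depend on $C_2$. For large $C_2$, (1) then gives, on $\{|x|\le\sqrt d\}$,
$$|f-\hat f|\le1/4,\qquad\|\nabla^2(f-\hat f)\|\le n^{-2A-5}T^{-1/8}.$$

We show by induction that $x^*\in\mathcal A_k\subset S_{\epsilon_k}$. The first bound gives this for $k=0$.

If stage $k$ is completed, then $N_k\le T$, so $\epsilon_k\ge T^{-1/2}$. By Taylor's theorem at $x^*$ and Lemma 5.6, the residual $f-\hat f$ differs on $\mathcal A_k$ from an affine function by at most
$$n^{-1}T^{-1/8}\epsilon_k^{3/4}\le\epsilon_k/n.$$

The stage makes at most $2N_k$ queries, all fixed at its start. Let $\Pi$ be the orthogonal projection onto the column space of its design matrix, which has rank at most $d+1$. With conditional probability at least $1-T^{-2}$, its noise vector satisfies $|\Pi\xi|=O(\sqrt{d+\log T})$. Lemma A.3(ii) now gives, on $\mathcal A_k$,
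$$|\hat f_k-f|\le\frac{\epsilon_k}n+\sqrt{\frac{d+1}{N_k}}\Big(\frac{\epsilon_k}n\sqrt{2N_k}+|\Pi\xi|\Big)\le\frac{\epsilon_k}8,$$
provided $C_3$ is a large universal constant. So $x^*$ survives, and every survivor has gap at most $\epsilon_k/2$. This completes the induction.

On these events, Phase II costs at most
$$\sum_{k\ge0}\epsilon_k\min\{2N_k,T\}=O\Big(\sqrt{d(d+\log T)\,T}\Big),$$
with a universal constant. The events fail with total probability at most $2/T$, which adds at most $4n^3$ to the expected regret. ∎
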